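# Gradient Methods Drive Infinite-Depth ReLU Implicit Classifiers to Ill-Posedness at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit networks compute their features by solving an equilibrium equation, and in experiments this equation becomes harder to solve as training proceeds. Existing convergence theorems, which concern the square loss, exclude this by scaling the shared weight matrix with a small constant $\gamma$. We prove that for classification no such constant exists. Gradient flow on a ReLU implicit network of width $m$ obeys $2m$ conservation laws that confine the weights to a compact set. Consequently the weights converge for every data set, width, scaling and well-posed initialization. If the cross-entropy loss ever falls below $\log 2$, the limit is an ill-posed network. Either well-posedness is lost in finite time, or the stability gap is $O(1/\log t)$ and the limiting equation has no solution or infinitely many for every training input. The rate is sharp. We also prove width-independent bounds and versions for gradient descent. Finally, we determine how much slower the implicit layer must learn. If its learning rate is multiplied by a nonincreasing schedule $\omega(t)$, then at linear width a small $\gamma$ gives vanishing loss with a uniformly contractive forward pass if and only if $\int_1^\infty \omega(t)\,dt/t<\infty$.

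## 1 Introduction

An implicit network replaces a stack of layers by the solution of one equilibrium equation [4, 12]. It acts as a weight-tied network of infinite depth and can be trained with constant memory. In exchange, the equation must stay uniquely solvable while the weights change. In practice it steadily deteriorates: the solver needs more iterations with each epoch, and the Jacobian of the layer approaches instability [1, 4, 5]. Constraints, special parameterizations and regularizers have been designed against this effect [5, 12, 20, 22]. It has remained unclear whether the effect is an accident of particular models or a property of gradient training itself.

The available theory suggests that it is avoidable. Gao and Gao [13] proved that one small scalar $\gamma$ in front of the shared weight matrix keeps a ReLU implicit network contractive forever, while gradient descent reaches zero loss at a width linear in the sample size. Related guarantees appear in [14, 18]. These theorems use the square loss and keep the weights near their initial values. Implicit classifiers, however, are trained with cross-entropy, whose infimum is approached only as the outputs diverge.

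**Main contribution.** We show that under cross-entropy the loss of well-posedness is forced by the training dynamics.

1. Gradient flow on any ReLU implicit network stays on a compact set and has finite length (Lemma 4.1 and Theorem 4.2). No overparameterization is needed.
2. Every cross-entropy trajectory whose loss falls below $\log 2$ converges to an ill-posed network (Theorem 4.3). We bound the stability gap and the number of forward iterations, and give bounds on the gap with no explicit dependence on the width or sample size (Theorem 4.4). Theorem 4.6 treats gradient descent.
3. We find the exact condition on the learning rate of the implicit layer under which a small $\gamma$ keeps the network uniformly contractive (Theorem 4.5 and Corollary 5.2). The schedule $(\log t)^{-p}$ succeeds for $p>1$ and fails for $0\le p\le1$.

The mechanism is that the output of the network is homogeneous of degree $-1$ in $I-\gamma A$, where $A$ is the shared matrix. The outer weights can therefore grow only while $I-\gamma A$ shrinks, so they stay bounded. Unbounded margins must then come from a singularity of the equilibrium equation.

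## 2 Preliminaries of Implicit Networks

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. For a matrix $Z$ with $N$ rows, $\sigma_{\min}(Z)=\lambda_{\min}(ZZ^T)^{1/2}$.

The rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times d}$ satisfy $\|x_i\|\le1$. We use the model of [13]:
$$Z=\sigma(\gamma ZA+\Phi),\qquad \Phi=\sigma(XW),\qquad \hat y=Zb .$$
Here $\sigma$ is the ReLU and $\gamma>0$ is fixed. The parameter vector $\theta$ collects $W\in\mathbb R^{d\times m}$, $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. Put
$$B=\gamma A^T,\qquad M=I-B,\qquad \tilde A=A-\gamma^{-1}I,\qquad \rho=\tfrac12\big(\|W\|_F^2+\|b\|^2\big).$$
For one sample the equation reads
$$z_i=\sigma(Bz_i+\phi_i),\qquad \phi_i=\sigma(W^Tx_i).\tag{1}$$

Following [12], we call $\theta$ *well-posed* if $z=\sigma(Bz+\phi)$ has exactly one solution for every $\phi\in\mathbb R^m$. Let $\Omega$ be the set of well-posed parameters. The *stability gap* is
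$$\mu=\lambda_{\min}\big((M+M^T)/2\big)\ \ge\ 1-\gamma\|A\| .$$
Both the contraction condition of [13] and the monotonicity condition of [22] require $\mu$ to be bounded away from zero.

The forward iteration is $z_i^0=0$, $z_i^{\ell+1}=\sigma(Bz_i^\ell+\phi_i)$. Let $\operatorname{depth}(\theta)$ be the least $\ell$ with $|b^Tz_i^\ell|\ge|\hat y_i|/2$ for at least one sample $i$.

The loss $L$ is either the square loss $\frac12\|\hat y-y\|^2$ or, for $y_i\in\{\pm1\}$, the cross-entropy loss
$$L=\sum_i f(q_i),\qquad f(s)=\log(1+e^{-s}),\qquad q_i=y_i\hat y_i .$$
In the second case we use the smoothed margin $q=f^{-1}(L)$ of [19]. It satisfies $q\le\min_iq_i$, and $q>0$ exactly when $L<\log2$. For either loss we write
$$r_i=\partial L/\partial\hat y_i,\qquad \Lambda=\sum_i|r_i|,\qquad \nu=-\sum_ir_i\hat y_i .$$

## 3 Symmetries of the Forward and Backward Propagation

Equation (1) is equivalent to the linear complementarity problem
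$$z\ge0,\qquad Mz-\phi\ge0,\qquad z_j(Mz-\phi)_j=0\quad\text{for all } j.\tag{2}$$
The first lemma collects classical consequences. All proofs are in the appendix.

**Lemma 3.1.** *The set $\Omega$ is open and contains $\{\mu>0\}$. On $\Omega$, the solution of (2) is a locally Lipschitz semialgebraic function of $(M,\phi)$, and*
$$\mu\|z_i\|\le\|\phi_i\|,\qquad \mu|\hat y_i|\le\rho .\tag{3}$$

Form (2) shows that the prediction is invariant under $(W,M,b)\mapsto(WR,\,RMC,\,Cb)$ for any two positive diagonal matrices $R,C$. The familiar rescaling of ReLU neurons is the special case $C=R^{-1}$. The freedom to choose $R$ and $C$ independently drives our results.

Call a pair $(D,E)$ of diagonal $0/1$ matrices *admissible* for sample $i$ if $D(Bz_i+\phi_i)=z_i$ and $EW^Tx_i=\phi_i$. The backward pass solves $u=D(B^Tu+b)$ and returns
$$\big(x_i(Eu)^T,\ \gamma z_iu^T,\ z_i\big)\tag{4}$$
as the gradient of $\hat y_i$. Let $\mathcal G(\theta)$ be the set of all $g=(g_W,g_A,g_b)=\sum_ir_ig_i$, where $g_i$ is a convex combination of the vectors (4). Let $\partial L$ denote the Clarke subdifferential.

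**Lemma 3.2.** *The following hold on $\Omega$.*

*(i) The map $\mathcal G$ is locally bounded, has closed graph and convex values, and contains $\partial L$. Along any absolutely continuous curve, for almost every $t$, we have $\dot L=\langle g,\dot\theta\rangle$ for all $g\in\mathcal G(\theta(t))$.*

*(ii) For every $g\in\mathcal G(\theta)$ and every neuron $j$,*
$$\langle g_We_j,We_j\rangle+\langle g_Ae_j,\tilde Ae_j\rangle=0,\qquad (g_b)_jb_j+\langle g_A^Te_j,\tilde A^Te_j\rangle=0 .$$
*Moreover, $\langle g_W,W\rangle=\langle g_b,b\rangle=-\nu$ and $\langle g_A,\tilde A\rangle=\nu$.*

*(iii) We have $g_A=\gamma\sum_ir_iz_iu_i^T$ for vectors $u_i$ with $u_i^T\phi_i=\hat y_i$. If $\mu>0$, then $\mu\|u_i\|^2\le u_i^Tb$ and*
$$\|g_W\|_F\le\frac{\Lambda\|b\|}{\mu},\qquad \|g_b\|\le\frac{\Lambda\|W\|}{\mu},\qquad \|g_A\|_F\le\frac{\gamma\Lambda\rho}{\mu^2}.$$

## 4 Main results

### 4.1 Continuous time analysis: the limit of gradient flow

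A *schedule* is a continuous nonincreasing function $\omega:[0,\infty)\to(0,1]$. We consider locally absolutely continuous curves in $\Omega$ that satisfy, for almost every $t$,
$$\dot W=-g_W,\qquad \dot A=-\omega(t)g_A,\qquad \dot b=-g_b,\qquad g\in\partial L(\theta(t)).\tag{5}$$
Gradient flow is the case $\omega\equiv1$. Local solutions exist from every point of $\Omega$ [3]. They need not be unique, and our statements apply to every maximal solution, defined on $[0,T)$.

By Lemma 3.2(i),
$$-\dot L=\|g_W\|_F^2+\|g_b\|^2+\omega\|g_A\|_F^2\ \ge\ \|\dot\theta\|^2 .\tag{6}$$
If $T<\infty$, then (6) shows that the curve has finite length. Its endpoint lies outside $\Omega$, since otherwise the solution could be continued. Thus $T<\infty$ means that well-posedness is lost in finite time.

**Lemma 4.1.** *For either loss, gradient flow conserves the $2m$ quantities*
$$\|We_j\|^2+\|\tilde Ae_j\|^2,\qquad b_j^2+\|\tilde A^Te_j\|^2\qquad(j=1,\dots,m).$$
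*In particular it conserves*
$$\mathcal E=\rho+\|A-\gamma^{-1}I\|_F^2 .$$

This follows at once from Lemma 3.2(ii). Explicit ReLU networks conserve *differences* of squared norms [11], which allow the weights to diverge. Here the conserved quantities are *sums*.

**Theorem 4.2.** *For either loss, every gradient flow has finite length, and so converges to some $\theta_*$ as $t\uparrow T$. Either $\theta_*\notin\Omega$, or $T=\infty$ and $0\in\partial L(\theta_*)$.*

For the rest of Sections 4.1 and 4.2, the loss is cross-entropy and we assume
$$L(t_0)<\log2\quad\text{for some }t_0<T.\tag{S}$$
This is the usual hypothesis in the study of late-stage training [15, 19]. Section 5 verifies it at linear width. Put
$$q_0=q(t_0),\qquad \rho_0=\rho(t_0),\qquad \kappa_0=q_0/\rho_0,\qquad c_0=\kappa_0q_0^2/(1+q_0)^2 .$$

**Theorem 4.3.** *Let the data, the width, $\gamma>0$ and $\theta(0)\in\Omega$ be arbitrary. If a gradient flow satisfies (S), then its limit $\theta_*$ is not well-posed. Moreover:*

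*(i) For $t_0\le t<T$, we have $q(t)\ge\log(1+c_0(t-t_0))$ and $L(t)\le e^{-q(t)}$.*

*(ii) For $t_0\le t<T$,*
$$1-\gamma\|A(t)\|\ \le\ \mu(t)\ \le\ \frac{\mathcal E}{q(t)} .$$
*Whenever $\gamma\|A(t)\|\le1$, we also have $\operatorname{depth}(\theta(t))\ge q(t)/(2\mathcal E)$.*

*(iii) If $T=\infty$, then $L(t)\to0$ and $\operatorname{depth}(\theta(t))\to\infty$. For every training sample, the solution set of (1) at $\theta_*$ is empty or unbounded.*

So even a network that remains contractive at all finite times needs at least order $\log t$ forward iterations at time $t$. Section 7 shows that this order is attained, and that both $T<\infty$ and $T=\infty$ occur. Since the path has finite length, normalized gradient flow, which follows it at unit speed, always reaches the ill-posed limit in finite time. Appendix A.5 includes the extension to several classes.

The constant $\mathcal E$ grows with $m$. The next theorem shows that the phenomenon is not a finite-width effect.

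**Theorem 4.4.** *Consider a gradient flow satisfying (S), and let $t_0\le t<T$.*

*(i) If $\gamma\|A\|\le1$ on $[t_0,t]$, then*
$$\mu(t)\le\frac{\rho_0+8N\gamma^{-2}\log(q(t)/q_0)}{q(t)} .$$

*(ii) In all cases,*
$$\min_{t_0\le s\le t}\mu(s)\le\max\Big\{\frac{2\rho_0}{q(t)},\ \big(\gamma^2\kappa_0^4\,q(t)\big)^{-1/3}\Big\}.$$

The constants in (ii) involve only $\gamma$ and the norm and margin at time $t_0$. The proof uses a second mechanism. When $\mu>0$, moving $A$ in the direction $bb^T$ feeds the prediction back into the state and increases every $|\hat y_i|$. Once all signs are correct, positive feedback is a descent direction.

### 4.2 Learning rates that preserve well-posedness

**Theorem 4.5.** *Consider a solution of (5) that satisfies (S).*

*(i) Suppose $\int_1^\infty\omega(t)\,dt/t=\infty$. Then either $T<\infty$, or $\|z_i(t)\|/\|\phi_i(t)\|\to\infty$ for every $i$ and $\limsup_{t\to\infty}\mu(t)\le0$.*

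*(ii) Suppose $\gamma\|A(t_0)\|\le1-2\delta$ for some $\delta>0$, and*
$$\gamma^2\int_{t_0}^\infty\frac{\omega(t)\,dt}{1+c_0(t-t_0)}<\frac{\delta^3\kappa_0}{N}.$$
*Then $T=\infty$, $\gamma\|A(t)\|\le1-\delta$ for all $t\ge t_0$, and $L(t)=O(1/(t\log t))$.*

In case (ii), inequality (3) forces $\rho\to\infty$. The guarantee therefore holds although the weights leave every neighborhood of their initial values.

### 4.3 Discrete time analysis: gradient descent

Let $\theta(k+1)=\theta(k)-\eta_kg(k)$, where $g(k)\in\mathcal G(\theta(k))$ and $0<\eta_k\le\bar\eta$. The iteration stops if it leaves $\Omega$.

**Theorem 4.6.** *In (i) and (ii), assume that all iterates lie in $\Omega$.*

*(i) For either loss, if $V=\sum_k\eta_k^2\|g(k)\|^2$ is finite, then the iterates are bounded and*
$$\mu(k)\max_i|\hat y_i(k)|\le\mathcal E(0)+V\quad\text{for all }k.$$

*(ii) For cross-entropy, if $L(k)=O(k^{-a})$ for some $a>3/4$, then $\liminf_k\mu(k)\le0$.*

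*(iii) For cross-entropy, let $\theta(0)\in\Omega$ satisfy $L(0)<\log2$ or the hypotheses of Lemma 5.1. For every $\varepsilon>0$ there is $\eta_0>0$ such that every constant step size $\eta\le\eta_0$ produces an iterate with $\mu<\varepsilon$.*

Any sufficient-decrease rule $L(k+1)\le L(k)-c\,\eta_k\|g(k)\|^2$ gives $V\le\bar\eta L(0)/c$. Part (ii) needs no such rule. It shows that a linear rate as in [13], or even the rate $1/k$, is incompatible with a uniformly contractive forward pass. For the square loss, part (i) shows that a fixed initialization and $\gamma$ can fit large labels only with a small gap or a large $V$.

### 4.4 Weight decay and other activations

Weight decay does not remove the conflict between large outputs and stability.

**Proposition 4.7.** *For either loss and any $\tau>0$, every stationary point $\theta\in\Omega$ of $L+\frac\tau2\|\theta\|^2$ satisfies*
$$\mu\max_i|\hat y_i|\le\frac{\min\{N,m\}}{4\gamma^2}.$$

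The conservation laws are specific to the ReLU, but the feedback mechanism is not.

**Theorem 4.8.** *Replace $\sigma$ in both places of (1) by a $C^2$ function with $0<\sigma'\le1$. Run cross-entropy gradient flow on $\{\gamma\|A\|<1\}$ up to its maximal time $T$, and assume (S). Then $q(t)\ge\log(1+c(t-t_0))$ for some $c>0$, and:*

*(i) If $\sigma$ is bounded, as $\tanh$ is, then $T<\infty$ and $\gamma\|A(t)\|\to1$ as $t\uparrow T$.*

*(ii) If $\inf\sigma'>0$, then $1-\gamma\|A(t)\|\le C\log^2(2+q(t))/q(t)$ on $[t_0,T)$, with $C$ independent of $t$.*

## 5 Satisfiability of the separation assumption

We now show that (S) holds for the linear-width initialization of [13].

**Lemma 5.1.** *Suppose $\gamma\le1$, $\gamma\|A(0)\|\le1/2$, $b(0)=0$ and*
$$\sigma_{\min}(Z(0))^2\ge100N^2(\|W(0)\|+1).$$
*Then, for every schedule, the cross-entropy flow (5) reaches $L(t_0)=1/2$ at a time $t_0\le1$. On $[0,t_0]$ it satisfies $\|\theta(t)-\theta(0)\|\le1/8$.*

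As in [13], take $A(0)$ entrywise nonnegative, $b(0)=0$ and $W(0)=\beta W_0$, where $\sigma(XW_0)$ has rank $N$. For pairwise nonparallel inputs such a $W_0$ exists at every width $m\ge N$, because the functions $w\mapsto\sigma(x_i^Tw)$ are linearly independent. For large $\beta$,
$$\sigma_{\min}(\Phi(0))^2\ge225N^2(\|W(0)\|+1),\tag{7}$$
since the left side is quadratic in $\beta$ and the right side is affine.

**Corollary 5.2.** *Fix such an initialization satisfying (7) and a schedule $\omega$. Consider the cross-entropy flow (5) for $\gamma\in(0,1]$ with $\gamma\|A(0)\|\le1/2$.*

*(i) If $\int_1^\infty\omega(t)\,dt/t<\infty$, then every sufficiently small $\gamma$ gives $T=\infty$, $\sup_t\gamma\|A(t)\|\le7/8$ and $L(t)=O(1/(t\log t))$.*

*(ii) If the integral diverges, then for every $\gamma$ either $T<\infty$ or $\limsup_t\mu(t)\le0$. For $\omega\equiv1$, the weights converge to an ill-posed network.*

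## 6 Related works

Convergence of gradient methods has been proved for linear implicit layers [16] and for overparameterized ReLU implicit networks with the square loss [13, 14, 18]. Borisevich [8] develops certified inference and training by continuation. Agarwala and Schoenholz [1] study stability at initialization. Well-posedness can also be imposed by design [12, 20, 22] or encouraged by regularization [5]. To our knowledge, no earlier theorem shows that unconstrained training of a nonlinear implicit network must destroy it.

The closest precedent for Lemma 4.1 is due to Dandapanthula and Ramdas [10]. They show that gradient flow on a linear equilibrium model stays on a sphere, and use this to prove that regression remains well-conditioned. Our laws hold for each neuron of a nonlinear network of any width, and for classification they lead to the opposite conclusion. Deriving conservation laws from symmetries is standard [11, 17]. The discrete identity behind Theorem 4.6 is the one known for scale-invariant weights [2].

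The smoothed margin and its monotonicity come from Lyu and Li [19]. Ji and Telgarsky [15] used o-minimal geometry to prove directional convergence in that setting. In those works the networks are explicit and the weights diverge, whereas ours converge to a finite singular point. We also use the classical theory of complementarity problems [9]. Our treatment of nonsmooth gradients follows the approach of [7].

## 7 Two solvable examples

Let $N=d=m=2$, $x_i=e_i$ and $y=(1,-1)$. Consider
$$W=\begin{pmatrix}w&a\\a&w\end{pmatrix},\qquad M=\begin{pmatrix}\varepsilon&c\\c&\varepsilon\end{pmatrix},\qquad b=\begin{pmatrix}w\\-w\end{pmatrix},\qquad w(0)=\varepsilon(0)=1,$$
with $0\le a\le c<1$. Along the equilibria $z_i=(w/\varepsilon)e_i$, both margins equal $p=w^2/\varepsilon$. The entries $a,c$ receive no gradient, and
$$\dot w=\frac{w}{\varepsilon(1+e^p)},\qquad \dot\varepsilon=-\frac{\gamma^2w^2}{\varepsilon^2(1+e^p)} .$$
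Hence $w^2+\gamma^{-2}\varepsilon^2=1+\gamma^{-2}$, and $\dot p$ is within constant factors of $p^4e^{-p}$. It follows that $p\sim\log t$ and $\varepsilon\sim(1+\gamma^{-2})/\log t$.

**The rate is sharp.** Take $a=c=0$. The gradient used above lies in $\partial L$, being the limit of ordinary gradients as $c\downarrow0$. The flow is contractive for all $t$, and
$$\mu(t)=1-\gamma\|A(t)\|=\varepsilon(t)\sim\frac{\mathcal E}{2\log t}.$$
This matches Theorem 4.3 up to a factor of two.

**Uniqueness can fail in finite time.** Take $a=1/4$ and $c=1/2$, so that $\gamma\|A(0)\|=1/2$. The flow leaves $\Omega$ at the finite time when $\varepsilon=1/2$. Suppose training continues along the same branch of equilibria. Once $\varepsilon w<ac$, the sample $x_1$ has the additional equilibrium $(a/\varepsilon)e_2$, which predicts the wrong label.

## 8 Conclusion

Cross-entropy gradient flow cannot drive the loss of a ReLU implicit network to zero and keep the network uniformly well-posed, whatever the width, the initialization or the scaling constant. The weights converge to a finite point at which the equilibrium equation breaks down. Slowing the implicit layer by a factor $\omega(t)$, together with a small $\gamma$, prevents this exactly when $\int_1^\infty\omega(t)\,dt/t$ converges.

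The results have limits. For very large initial weights or very small $\gamma$, the constants are large and the breakdown may come very late. The sharp threshold for schedules is proved in continuous time only. Architectures with normalization layers are not covered.

## A Appendix

We use three published facts.

**(F1)** Problem (2) has exactly one solution for every $\phi$ if and only if all principal minors of $M$ are positive. This holds if and only if $c(M):=\min_{\|v\|=1}\max_jv_j(Mv)_j>0$ [9, Section 3.3].

**(F2)** Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable in an o-minimal structure, and let $U$ be bounded. There are $\varepsilon>0$ and a continuous increasing $\psi:[0,\varepsilon)\to[0,\infty)$, of class $C^1$ on $(0,\varepsilon)$, such that $\psi'(H(\theta))\|g\|\ge1$ whenever $\theta\in U$, $0<H(\theta)<\varepsilon$ and $g\in\partial H(\theta)$ [6]. The real field with the exponential function is o-minimal [21].

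**(F3)** Consider a differential inclusion whose right side is locally bounded and has closed graph and nonempty convex values. It has local solutions, and uniform limits of its Euler polygons, with step size tending to zero, are solutions [3, Chapters 1–2].

Differential relations along curves hold almost everywhere.

### A.1 Proof of Lemma 3.1

Since $z-\sigma(Bz+\phi)=\min(z,Mz-\phi)$ coordinatewise, (1) and (2) are equivalent. By (F1), $\Omega$ is open. If $\mu>0$, then $v^TMv>0$ for all $v\ne0$, so $c(M)>0$.

Let $z,z'$ solve (2) for $(M,\phi)$ and $(M',\phi')$. Complementarity gives
$$(z-z')_j\big(Mz-\phi-M'z'+\phi'\big)_j\le0\quad\text{for all } j.$$
Therefore
$$c(M)\|z-z'\|\le\|M-M'\|\|z'\|+\|\phi-\phi'\|.$$
Taking $\phi'=z'=0$ shows that $z$ is locally bounded, because $c$ is continuous. The same inequality then gives local Lipschitz continuity. The graph is semialgebraic by (2).

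Finally, $\mu\|z\|^2\le z^TMz=z^T\phi$ and $\|b\|\|\phi_i\|\le\|b\|\|W\|_F\le\rho$. This proves (3). ∎

### A.2 Proof of Lemma 3.2

(i) Fix a sample and drop its index. For diagonal $0/1$ matrices $D,E$, let
$$F_{D,E}(\theta)=b^T(I-DB)^{-1}DEW^Tx .$$
This function is smooth on $\Omega$, because $\det(I-DB)$ is a principal minor of $M$. The set where $(D,E)$ is admissible is closed in $\Omega$. On that set, $F_{D,E}=\hat y$ and $\nabla F_{D,E}$ is the vector (4). Finitely many such sets cover $\Omega$, so $\mathcal G$ is locally bounded with closed graph.

Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence $\nabla L\in\mathcal G$ almost everywhere. The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set, so $\partial L\subset\mathcal G$.

Similarly, $\hat y(\theta(t))$ and $F_{D,E}(\theta(t))$ have equal derivatives at almost every time when $(D,E)$ is admissible. Taking convex combinations and summing over the samples gives the chain rule.

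(ii) Let $(D,E)$ be admissible. If $D_{jj}=1$, then $(Mz)_j=\phi_j$ and $(M^Tu)_j=b_j$. If $D_{jj}=0$, then $z_j=u_j=0$. In both cases
$$u_j(Mz)_j=u_j\phi_j,\qquad z_j(M^Tu)_j=z_jb_j,\qquad u_j(M^Tu)_j=u_jb_j .\tag{8}$$

Recall that $\tilde A=-\gamma^{-1}M^T$. For the vector (4), the four terms displayed in (ii) are
$$u_j\phi_j,\qquad -u_j(Mz)_j,\qquad z_jb_j,\qquad -z_j(M^Tu)_j .$$
They cancel in pairs by (8). Summing (8) over $j$ gives $u^T\phi=u^TMz=b^Tz=\hat y$. These identities are linear in the vector (4), so they pass to convex combinations. Multiplying by $r_i$ and summing over the samples proves (ii).

(iii) Let $u_i$ be the corresponding convex combination of the vectors $u$. By (8), each $u$ satisfies $\mu\|u\|^2\le u^TMu=u^Tb$. For $\mu>0$ this inequality is convex in $u$ and implies $\|u\|\le\|b\|/\mu$. The three bounds now follow from (3) and (4). ∎

### A.3 Proof of Theorem 4.2

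The case $T<\infty$ was treated after (6). Let $T=\infty$ and $L_\infty=\lim_tL(t)$. By Lemma 4.1 the trajectory is bounded.

Extend $L-L_\infty$ by $+\infty$ outside $\Omega$, and let $H$ be the lower semicontinuous envelope. It is definable with the exponential function, and it equals $L-L_\infty$ on the open set $\Omega$.

If $L(t)=L_\infty$ at a finite time, the curve is constant afterwards by (6). Otherwise (F2) and (6) give, for large $t$,
$$-\frac d{dt}\psi(L-L_\infty)=\psi'(L-L_\infty)\|g\|^2\ge\|g\|=\|\dot\theta\| .$$
So the length is finite.

If $\theta_*\in\Omega$, then $\int\|g\|^2dt<\infty$ provides subgradients tending to zero along times tending to infinity. Since $\partial L$ has closed graph, $0\in\partial L(\theta_*)$. ∎

### A.4 Growth of the margin

The next lemma adapts the argument of [19], keeping the contribution of $A$ separate.

**Lemma A.1.** *Under (5) and (S), let $\kappa=q/\rho$. On $[t_0,T)$,*
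$$\dot\rho=2\nu>0,\qquad \frac d{dt}\|\tilde A\|_F^2=-\omega\dot\rho,\qquad \frac d{dt}\log\kappa\ge\frac{\omega\|g_A\|_F^2}{\nu},\tag{9}$$
$$\frac{\nu}{N}\le(1+q)e^{-q}\le\frac1{1+c_0(t-t_0)} .\tag{10}$$
*In addition, $\|z_i\|\ge\kappa\|\phi_i\|$ for every $i$, and $\mu\le1/\kappa$.*

*Proof.* Since $L$ is nonincreasing, $q_i\ge q\ge q_0>0$. We have $-f'(s)=1/(1+e^s)=1-e^{-f(s)}$, and $s\mapsto1-e^{-s}$ is subadditive on $[0,\infty)$. Hence $L\ge\Lambda\ge1-e^{-L}=1/(1+e^q)$. It follows that
$$\nu=\sum_i|r_i|q_i\ge q\Lambda\ge\frac q{1+e^q},\qquad \dot q=(1+e^q)(-\dot L)\ge\frac q\nu(-\dot L).\tag{11}$$

The two identities in (9) follow from Lemma 3.2(ii). The same lemma and Cauchy–Schwarz give $\|g_W\|_F^2+\|g_b\|^2\ge2\nu^2/\rho$. By (6) and (11),
$$\frac{\dot q}q\ge\frac{2\nu}\rho+\frac{\omega\|g_A\|_F^2}\nu ,$$
which is the inequality in (9). In particular $\kappa\ge\kappa_0$ and $\dot q\ge2\kappa_0\nu\ge\kappa_0qe^{-q}$. Therefore
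$$\frac d{dt}\frac{e^q}{1+q}=\frac{qe^q\dot q}{(1+q)^2}\ge c_0 .$$
Since $e^{q_0}\ge1+q_0$, this gives the second inequality in (10). The first holds because $|r_i|q_i\le(1+q_i)e^{-q_i}$ and $(1+s)e^{-s}$ decreases for $s\ge0$.

Finally, $q\le\|b\|\|z_i\|$ and $\|b\|\|\phi_i\|\le\rho$ give $\|z_i\|\ge\kappa\|\phi_i\|$. The bound $\mu\le1/\kappa$ follows from (3). ∎

### A.5 Proof of Theorem 4.3

Part (i) follows from (10) and $L=f(q)\le e^{-q}$.

By Lemma 4.1, $\rho\le\mathcal E$, so $\mu\le\rho/q\le\mathcal E/q$. Induction on $\ell$ gives $\|z_i^\ell\|\le\|\phi_i\|\sum_{s<\ell}\|B\|^s$, and hence
$$|b^Tz_i^\ell|\le\mathcal E\sum_{s<\ell}\|B\|^s .\tag{12}$$
Since $|\hat y_i|\ge q$, this proves (ii).

Now let $T=\infty$, so that $q\to\infty$ and $L\to0$. The parameters are bounded. Hence (12) shows that the depth diverges, and $\|z_i(t)\|\ge q/\|b\|\to\infty$ for every $i$.

Fix $i$, and define
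$$R_t(z)=\min\big(z,\,M(t)z-\phi_i(t)\big),$$
with $R_*$ the same map at $\theta_*$. The equation $R_t(z)=p$ says that $z-p$ solves (2) with $\phi=\phi_i(t)+p-M(t)p$. By Lemma 3.1, $R_t$ is therefore a bijection with continuous inverse.

Suppose that the zero set of $R_*$ is nonempty and bounded. Choose a zero $\bar z$ and an open ball $U$ containing all zeros, and put $\delta=\min_{\partial U}\|R_*\|>0$. For large $t$ we have $\|R_t-R_*\|<\delta/2$ on $\overline U$.

The curve $s\mapsto R_t^{-1}(sR_t(\bar z))$, $s\in[0,1]$, joins $z_i(t)$ to $\bar z$, and $\|R_t\|<\delta/2$ along it. It cannot meet $\partial U$, where $\|R_t\|>\delta/2$. So $z_i(t)\in U$ for all large $t$, a contradiction. This proves (iii), and shows that $\theta_*\notin\Omega$ when $T=\infty$. For $T<\infty$ this was shown after (6). ∎

*Several classes.* Let $b\in\mathbb R^{m\times K}$ and let $L$ be the softmax cross-entropy. Lemma 3.2(i) and (ii) apply to each logit. Thus Lemma 4.1 and Theorem 4.2 hold with $b_j^2$ replaced by the squared norm of row $j$.

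Let $q_{ik}$ be the correct logit minus logit $k$, and set $q_i=-\log\sum_{k\ne y_i}e^{-q_{ik}}$. Then $L=\sum_if(q_i)$ and $\nu=\sum_i|f'(q_i)|\bar q_i$, where $\bar q_i\ge q_i$ is a weighted mean of the $q_{ik}$. So $\nu\ge q/(1+e^q)$ still holds, and $q\le\sqrt2\|b\|_F\|z_i\|$. The statements of Theorem 4.3 about $q$, $L$, $\mu$ and $\theta_*$ follow as above, with $\sqrt2\,\mathcal E$ in place of $\mathcal E$.

### A.6 Proof of Theorem 4.4

(i) By Lemma 3.2(iii), $g_A$ has rank at most $N$. Since $\|\tilde A\|\le2/\gamma$,
$$\nu=\langle g_A,\tilde A\rangle\le2\gamma^{-1}\sqrt N\,\|g_A\|_F .$$
Then (9) gives $\frac d{dt}\log\kappa\ge\gamma^2\dot\rho/(8N)$. Integrating and using $\kappa/\kappa_0\le q/q_0$ yields $\rho\le\rho_0+8N\gamma^{-2}\log(q/q_0)$. Now apply $\mu\le\rho/q$.

(ii) Let $\underline\mu=\min_{[t_0,t]}\mu$. We may assume $\underline\mu>0$. By Lemma 3.2(iii), $\|u_i\|\ge q/\|W\|$, and so $u_i^Tb\ge\mu q^2/\|W\|^2$. Testing $g_A$ against $bb^T$ gives
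$$\|g_A\|_F\ge\frac{-b^Tg_Ab}{\|b\|^2}=\frac\gamma{\|b\|^2}\sum_i|r_i|\,q_i\,u_i^Tb\ \ge\ \gamma\nu\mu\kappa^2 .$$
By (9), $\frac d{dt}\kappa^{-4}\le-2\gamma^2\underline\mu^2\dot\rho$. Integrating,
$$\underline\mu\,q(t)\le\rho(t)\le\rho_0+\frac1{2\gamma^2\kappa_0^4\underline\mu^2}.$$
One of the two terms on the right is at least $\underline\mu\,q(t)/2$, which gives the claim. ∎

### A.7 Proof of Theorem 4.5

(i) Let $T=\infty$. By Lemma A.1, it suffices to show that the nondecreasing function $\kappa$ is unbounded. Suppose $\kappa\le\bar\kappa$.

Put $s(t)=\log(1+c_0(t-t_0))$ and $\chi=\rho-s/\bar\kappa$. Since $\rho\ge q/\bar\kappa\ge s/\bar\kappa$, we have $\chi\ge0$. As $\omega\le1$ is nonincreasing, integration by parts gives
$$\int_{t_0}^t\omega\dot\chi=\omega(t)\chi(t)-\omega(t_0)\rho_0+\int_{t_0}^t\chi\,d(-\omega)\ge-\rho_0 .$$
On the other hand, (9) gives $\int_{t_0}^t\omega\dot\rho\le\|\tilde A(t_0)\|_F^2$. Therefore
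$$\int_{t_0}^\infty\frac{c_0\,\omega(t)\,dt}{1+c_0(t-t_0)}\le\bar\kappa\big(\rho_0+\|\tilde A(t_0)\|_F^2\big),$$
contrary to the hypothesis.

(ii) As long as $\|B\|\le1-\delta$, we have $\mu\ge\delta$. Lemma 3.2(iii), (11) and (10) then give
$$\|\dot B\|_F\le\frac{\gamma^2\omega\Lambda\rho}{\delta^2}\le\frac{\gamma^2\omega\nu}{\kappa_0\delta^2}\le\frac{\gamma^2N}{\kappa_0\delta^2}\cdot\frac{\omega(t)}{1+c_0(t-t_0)} .$$
The integral of the right side is less than $\delta$, so $\|B\|$ never reaches $1-\delta$. If $T$ were finite, the endpoint would lie in $\Omega$, which is impossible. Finally, (10) gives
$$L\le\frac1{(1+q)(1+c_0(t-t_0))}=O\Big(\frac1{t\log t}\Big).$$
∎

### A.8 Proof of Theorem 4.6

(i) By Lemma 3.2(ii), the first-order terms in the change of $\mathcal E$ cancel:
$$\mathcal E(k+1)-\mathcal E(k)=\eta_k^2\Big(\tfrac12\|g_W\|_F^2+\tfrac12\|g_b\|^2+\|g_A\|_F^2\Big)\le\eta_k^2\|g(k)\|^2 .\tag{13}$$
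So $\rho(k)\le\mathcal E(k)\le\mathcal E(0)+V$, and (3) applies.

(ii) We may assume $a<1$. Suppose $\mu(k)\ge\underline\mu>0$ for all large $k$. For such $k$, Lemma 3.2 and $\Lambda\le L$ give
$$\rho(k+1)\le\big(1+\bar\eta^2L(k)^2/\underline\mu^2\big)\rho(k)+2\bar\eta\,\nu(k).$$
Since $e^{-q}=e^L-1=O(k^{-a})$, we have $0\le\nu\le N(1+q)e^{-q}=O(k^{-a}\log k)$ for large $k$. Also $\sum_kL(k)^2<\infty$. Hence $\rho(k)=O(k^{1-a}\log k)$.

Lemma 3.2(iii) now gives
$$\|g(k)\|^2=O\big(L^2(\rho+\rho^2)\big)=O(k^{2-4a}\log^2k),$$
which is summable. By (i), $\underline\mu\,q(k)$ is bounded. This contradicts $L(k)\to0$.

(iii) The proofs of Lemmas 4.1, A.1 and 5.1 use only that $g\in\mathcal G(\theta)$. They therefore apply to every solution of $\dot\theta\in-\mathcal G(\theta)$ started at $\theta(0)$, with $t_0\le1$ and with $c_0$ bounded below in terms of $\theta(0)$. So there is a time $t_1$ such that every solution defined on $[0,t_1]$ has $\mu(t_1)\le\mathcal E(0)/q(t_1)<\varepsilon$.

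Suppose that for step sizes $\eta_n\to0$ there are runs whose iterates all have $\mu\ge\varepsilon$. The set $\mathcal K=\{\mathcal E\le\mathcal E(0)+1,\ \mu\ge\varepsilon\}$ is a compact subset of $\Omega$, so $\|g\|\le C$ on it. By (13) and induction, the iterates with $k\eta_n\le t_1+1$ lie in $\mathcal K$ once $\eta_n(t_1+1)C^2\le1$.

The Euler polygons are $C$-Lipschitz, so a subsequence converges uniformly on $[0,t_1]$. By (F3) the limit is a solution, and it has $\mu(t_1)\ge\varepsilon$. This is a contradiction. ∎

### A.9 Proof of Proposition 4.7

Stationarity means $g=-\tau\theta$ for some $g\in\partial L(\theta)$. By Lemma 3.2(ii), $\tau\rho=\nu=-\tau\langle A,\tilde A\rangle$. By Lemma 3.2(iii), $A$ has rank at most $\min\{N,m\}$. If $s_j$ are its nonzero singular values, then
$$\rho=\gamma^{-1}\operatorname{tr}A-\|A\|_F^2\le\sum_j\big(s_j/\gamma-s_j^2\big)\le\frac{\min\{N,m\}}{4\gamma^2}.$$
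Now apply (3). ∎

### A.10 Proof of Theorem 4.8

On $\{\|B\|<1\}$ the loss is $C^2$ by the implicit function theorem. Its gradient satisfies $g_A=\gamma\sum_ir_iz_iu_i^T$, where $u_i=D_i(B^Tu_i+b)$ and $D_i=\operatorname{diag}\sigma'(Bz_i+\phi_i)$.

In both cases there is $c_1>0$ with $D_i\succeq c_1I$ throughout. In case (i), this holds because $\|Bz_i+\phi_i\|\le2\sqrt m\sup|\sigma|$.

Put $J=D_i^{1/2}B^TD_i^{1/2}$ and $v=D_i^{-1/2}u_i$. Then $\|J\|\le1$ and $(I-J)v=D_i^{1/2}b$, so
$$u_i^Tb=v^T(I-J)v\ge\tfrac12\|(I-J)v\|^2\ge\tfrac12c_1\|b\|^2 .$$
Testing against $bb^T$ as in A.6 gives $\|g\|\ge c_2\nu$, with $c_2=\gamma c_1/2$.

The inequalities (11) do not depend on the architecture, so $\dot q/q\ge\|g\|^2/\nu$. This has two consequences. First,
$$\dot q\ge c_2^2q\nu\ge\tfrac12c_2^2q_0^2e^{-q},$$
which gives the lower bound on $q(t)$. Second, $\dot q/q\ge c_2\|\dot\theta\|$, so
$$\|\theta(t)-\theta(t_0)\|\le c_2^{-1}\log(q(t)/q_0).\tag{14}$$

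(i) Here $q\le\sqrt m\,\|b\|\sup|\sigma|$. Together with (14), this bounds $q$, so $T<\infty$. The curve has finite length, and by maximality its endpoint satisfies $\|B\|=1$.

(ii) Since $\sigma$ is $1$-Lipschitz, $(1-\|B\|)\|z_i\|\le2\sqrt m\,|\sigma(0)|+\|W\|$. Multiply by $\|b\|$, and use $q\le\|b\|\|z_i\|$ and (14). ∎

### A.11 Proof of Lemma 5.1

Put $\alpha=\sigma_{\min}(Z(0))$, $w=\|W(0)\|+1$ and $R=6N^{3/2}/\alpha$. By (3), $\alpha\le\|z_i(0)\|\le2\|W(0)\|$. The hypothesis therefore gives $\alpha\ge50N^2$ and $R<1/8$.

In the closed ball of radius $R$ around $\theta(0)$ we have $\|B\|\le5/8$. Subtracting the equilibrium equations gives
$$\|z_i-z_i(0)\|\le\tfrac83R\big(2\|W(0)\|+1\big)\le6Rw .$$
Hence $\|Z-Z(0)\|\le36N^2w/\alpha\le\alpha/2$, and $\sigma_{\min}(Z)\ge\alpha/2$.

While the flow is in this ball and $L\ge1/2$, we have $\Lambda\ge1-e^{-1/2}>1/3$. Thus
$$\sqrt{-\dot L}\ \ge\ \|g_b\|=\|Z^Tr\|\ \ge\ \frac\alpha{6\sqrt N}.$$
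By (6), $\|\dot\theta\|\le(6\sqrt N/\alpha)(-\dot L)$. Since $L(0)=N\log2<N$, the distance travelled is less than $R$. So the flow stays in the ball until $L=1/2$, and this takes time at most $36N^2/\alpha^2\le1$. ∎

### A.12 Proof of Corollary 5.2

As observed in [13], nonnegativity of $A(0)$ and $\Phi(0)$ gives $Z(0)=\Phi(0)(I-\gamma A(0))^{-1}$. Hence $\sigma_{\min}(Z(0))\ge\frac23\sigma_{\min}(\Phi(0))$, and (7) implies the hypothesis of Lemma 5.1.

So (S) holds with $t_0\le1$ and $q_0=f^{-1}(1/2)$. Moreover $\rho_0\le\frac12(\|W(0)\|_F+1)^2$, and $\gamma\|A\|\le5/8$ on $[0,t_0]$. In particular, $\kappa_0$ and $c_0$ are bounded below independently of $\gamma$.

If the integral converges, Theorem 4.5(ii) applies with $\delta=1/8$ for all small $\gamma$. If it diverges, apply Theorem 4.5(i), and apply Theorem 4.3 when $\omega\equiv1$. ∎
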